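\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\reg}{\mathsf{Reg}}
\newcommand{\U}{\mathcal U}
\newcommand{\sgn}{\operatorname{sgn}}

\title{What Can Be Achieved with Imperfectly Relevant Data?\\
The Minimax Regret of the Contextual Newsvendor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A newsvendor observes $n$ independent demands, the $i$th drawn from a distribution within a known Kolmogorov distance $d_i$ of the one she will face. The worst-case regret of weighted empirical risk minimization is known exactly in this model, but the best regret over all policies has remained open. We determine it for every sample size and every vector of distances. It is the value of a linear program, whose solution gives an optimal deterministic policy. When all distances equal a moderate $\zeta$, we solve the program: the minimax regret reaches $\zeta/2$ at an explicit finite sample size and then stays constant. For some unequal distances, every optimal policy must sometimes order less when an observed demand increases. Finally, we give a one-dimensional formula for the minimax regret whose relative error vanishes with the regret, uniformly over all configurations. It yields the optimal constant under drifting demand.
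\end{abstract}

\section{Introduction}

Inventory decisions are often based on data from other products, other stores or earlier seasons. Such observations are informative, but they are not draws from the demand distribution that matters. The decision maker must weigh a few closely related observations against many distant ones.

\citet{BMM} model this trade-off as the \emph{contextual newsvendor} problem. Each observation comes with a bound on the Kolmogorov distance between its distribution and the target. They ask what performance the available data can support and how many observations are needed. They answer these questions exactly for any given non-decreasing separable policy, a class that includes weighted empirical risk minimization (ERM), nearest neighbors and kernel methods. When all observations are equally dissimilar, they find that ERM eventually deteriorates as data are added. They also show numerically that a policy using only part of the sample comes close to a universal lower bound.

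Evaluating particular policies does not reveal what the data allow. Three questions remain. What is the smallest worst-case regret over all policies? Do additional observations really become worthless, or does ERM merely misuse them? Can a policy outside the standard class do better? This paper answers all three.

\subsection{Main Contributions}

Our starting point is the method of \citet{KM} for censored demand. They write regret as an integral over inventory thresholds and describe a policy through finitely many comparisons between demands and thresholds. The adversary's problem then becomes finite-dimensional, and the best policy in their class solves a linear program. We apply this design method to contextual data and add an averaging step, which makes the program optimal over \emph{all} policies.

\medskip
\noindent\textbf{The exact minimax regret.}
For each threshold $z$, record which observations are at most $z$. Theorem~\ref{thm:main} shows that the contextual newsvendor has the same value as a game in which the decision maker sees only these $n$ bits. An optimal order is obtained by applying an optimal rule for that game at every threshold and integrating.

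\medskip
\noindent\textbf{The point at which data stop helping.}
Suppose that all dissimilarities equal $\zeta$, and let $q$ be the critical fractile. For $\zeta\le\min\{q,1-q\}$ with $0<\zeta<1/2$, Theorem~\ref{thm:equal} gives an optimal policy at every sample size.
\begin{quote}
\emph{The minimax regret equals its floor $\zeta/2$ if and only if the mean absolute deviation of a $\mathrm{Binomial}(n,q)$ variable about its median is at least $q(1-q)/\zeta$.}
\end{quote}
For $q=0.9$ and $\zeta=0.1$, fifteen observations give exactly the same guarantee as any larger number.

\medskip
\noindent\textbf{The limits and the strength of standard policies.}
Theorem~\ref{thm:nonmono} shows that, for some configurations, no policy whose expected order increases with the observed demands is optimal. This excludes the whole class analyzed by \citet{BMM}. The loss is nevertheless of lower order. Theorem~\ref{thm:sharp} gives a one-dimensional formula $G$ and a weighted policy such that the policy's regret and the minimax regret both equal $G+O(G^{3/2})$, uniformly over configurations. If demand drifts by at most $\Delta$ per period, the minimax regret is asymptotic to $c_\star(q(1-q)\Delta)^{1/3}$, where $c_\star\approx0.282$.

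\subsection{Related Literature}

For identically distributed demands, \citet{BM} find a minimax policy for relative regret. \citet[Theorem~5]{KM} do so for additive regret by a likelihood-ratio argument, which we reuse in Theorem~\ref{thm:equal}. Their result is the case of our problem in which all dissimilarities vanish.

For heterogeneous data, \citet{CKW} and \citet{MM} give concentration-based bounds, and \citet{BMM22} study asymptotic regret. The rate $\Delta^{1/3}$ under drift is classical in learning theory \citep{BL}. The closest work is \citet{BMM}. We take the model from them, and the integral form of regret and the Bernoulli worst case for separable policies also appear there. Our results concern the optimum over all policies.

Reductions of bounded outcomes to binary ones go back to \citet{HL}; see also \citet{Schlag}. Our policy is the Lov\'asz extension \citep{Lovasz} of a set function, and the inequality behind it is the bathtub principle. \citet{CFG} use the same device, monotone rearrangement, to repair non-monotone estimates of quantile curves.

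The game on $n$ bits is related to treatment choice under partial identification. \citet{Stoye} showed, in symmetric treatment problems with limited validity, that precision beyond a finite level can have no minimax value. The Gaussian analogue of our game is studied by \citet{Yata}, \citet{IK} and \citet{MQS}. The form of $G$ and the use of added noise in Section~\ref{sec:sharp} come from that literature, and the triangular weights go back to \citet{SY}. Our contribution in that section is a finite-sample error bound for the newsvendor that holds for every configuration.

\section{Model}\label{sec:model}

\paragraph{Notation.} Vectors are bold, $y_+=\max\{y,0\}$, and $\|\cdot\|$ is the Euclidean norm. We identify a distribution with its CDF. The standard normal CDF is $\Phi$.

\medskip
Demand lies in $[0,1]$. With costs normalized to sum to one, ordering $a$ against demand $D$ costs $q(D-a)_++(1-q)(a-D)_+$, where $q\in(0,1)$. We write $\sigma^2=q(1-q)$. Under a distribution $F$, the expected cost of $a$ exceeds that of $0$ by $\int_0^a(F(z)-q)\,dz$. The regret relative to the best order is therefore
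\begin{equation}\label{eq:regret}
R(a,F)=\int_0^a\big(F(z)-q\big)\,dz+\int_0^1\big(q-F(z)\big)_+\,dz .
\end{equation}

The decision maker observes independent demands $Y_i\sim F_i$, $i=1,\dots,n$, and faces demand from $F_0$. She knows the \emph{configuration} $\bm d\in\mathbb R_+^n$, and she knows that
\begin{equation}\label{eq:local}
\sup_z|F_i(z)-F_0(z)|\le d_i,\qquad i=1,\dots,n.
\end{equation}
A policy $\pi$ is a measurable, possibly randomized, map from $\bm Y$ to an order in $[0,1]$. Its worst-case regret and the \emph{minimax regret} are
\[
\reg(\pi\mid\bm d)=\sup_{F_0,\dots,F_n\text{ satisfying }\eqref{eq:local}}\E\big[R(\pi(\bm Y),F_0)\big],
\qquad
V(\bm d)=\inf_\pi\reg(\pi\mid\bm d).
\]

\noindent\textbf{Weighted ERM and monotone policies.}
Given weights $w_i\ge0$, not all zero, weighted ERM orders the smallest $z$ with $\sum_iw_i\one\{Y_i\le z\}\ge q\sum_iw_i$. We call a policy \emph{monotone} if its expected order is non-decreasing in each observation. Weighted ERM, order statistics, their mixtures, and all non-decreasing separable policies of \citet{BMM} are monotone.

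\section{A Finite-Dimensional Characterization of Minimax Regret}\label{sec:main}

In this section we reduce the search over policies and distributions to a finite-dimensional game. All proofs are in the appendix.

\subsection{General Reduction}

By \eqref{eq:regret}, expected regret is an integral in which the policy enters through the probability $g(z)$ of ordering more than $z$. We would like to design $g(z)$ separately at each threshold. The obstacle is that the resulting function may not be non-increasing, in which case it describes no random order. The next lemma removes this obstacle.

\begin{lemma}\label{lem:average}
Let $g:[0,1]\to[0,1]$ be measurable and let $a=\int_0^1g(z)\,dz$. For every distribution $F$,
\[
R(a,F)\le\int_0^1\Big[g(z)\big(F(z)-q\big)+\big(q-F(z)\big)_+\Big]dz .
\]
\end{lemma}

\begin{definition}\label{def:policy}
A \emph{rule} is a function $\phi:\{0,1\}^n\to[0,1]$. Its \emph{threshold-averaging policy} is
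\[
\pi^\phi(\bm Y)=\int_0^1\Big[1-\phi\big(\one\{Y_1\le z\},\dots,\one\{Y_n\le z\}\big)\Big]dz .
\]
\end{definition}

The integrand changes only at the observations, so $\pi^\phi$ requires one sort and $n+1$ evaluations of $\phi$. Weighted ERM corresponds to $\phi(\bm b)=\one\{\sum_iw_i(b_i-q)\ge0\}$.

Let $P_\phi(\bm v)=\E[\phi(\bm B)]$, where the $B_i$ are independent Bernoulli variables with means $v_i$. Define
\begin{align*}
\Psi_\phi(u,\bm v)&=(u-q)_+-(u-q)P_\phi(\bm v),\\
\U(\bm d)&=\big\{(u,\bm v)\in[0,1]^{n+1}:|v_i-u|\le d_i\text{ for all }i\big\}.
\end{align*}
Here $u$ stands for $F_0(z)$ and $v_i$ for $F_i(z)$.

\begin{theorem}\label{thm:main}
For every $n\ge1$, every $\bm d\in\mathbb R_+^n$ and every rule $\phi$, we have $\reg(\pi^\phi\mid\bm d)=\max_{\U(\bm d)}\Psi_\phi$. Moreover,
\begin{equation}\label{eq:game}
V(\bm d)=\min_{\phi}\ \max_{(u,\bm v)\in\U(\bm d)}\Psi_\phi(u,\bm v).
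\end{equation}
Hence $\pi^\phi$ is minimax optimal among all policies whenever $\phi$ attains this minimum.
\end{theorem}

The proof uses only that \eqref{eq:local} constrains the CDFs one threshold at a time. It therefore also covers the second formulation of \citet{BMM}, which bounds the distances between pairs of historical distributions. One adds the corresponding constraints on $|v_i-v_j|$ to $\U(\bm d)$.

\subsection{The Linear Program}

Since $\Psi_\phi$ is affine in $\phi$, problem \eqref{eq:game} is a semi-infinite linear program. Only the scalar $u$ needs to range over a continuum.

\begin{corollary}\label{cor:lp}
Suppose that $\bm d$ takes $K$ distinct values with multiplicities $n_1,\dots,n_K$, and let $J=\prod_k(n_k+1)$. Then $V(\bm d)$ is the value of a linear program with $J+1$ variables, box constraints, and $J$ regret constraints for each $u\in[0,1]$. Restricting $u$ to a grid of mesh $\epsilon$ gives a finite program whose solution has worst-case regret at most $V(\bm d)+(n+1)\epsilon$.
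\end{corollary}

The size of the program is polynomial in $n$ for fixed $K$, but exponential when all dissimilarities differ. We solve the case $K=1$ next, and we approximate the general case in Section~\ref{sec:sharp}.

\section{The Exact Value of Equally Relevant Data}\label{sec:equal}

Let $d_i=\zeta$ for all $i$, and write $V_n$ for the minimax regret. For $r\in[0,n+1]$, define
\[
\phi_r(\bm b)=\min\Big\{1,\Big(\sum\nolimits_ib_i+1-r\Big)_+\Big\},
\qquad Q_r(v)=P_{\phi_r}(v,\dots,v).
\]
If $r=j+\lambda$ with $j\in\{0,\dots,n\}$ and $\lambda\in[0,1]$, the associated policy is the interpolated order statistic $(1-\lambda)Y_{(j)}+\lambda Y_{(j+1)}$, where $Y_{(0)}=0$ and $Y_{(n+1)}=1$.

We also need a version that reacts less to the data. Independently for each bit, keep it with probability $\theta$ and otherwise replace it by a fresh Bernoulli$(q)$ bit. Let $\phi_{r,\theta}$ be the expected value of $\phi_r$ after this replacement. Finally, set
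\[
M_n=\min_{c\in\mathbb R}\E\big|\mathrm{Binomial}(n,q)-c\big|,
\qquad
n^*=\min\{n\ge1:M_n\ge\sigma^2/\zeta\}.
\]

\begin{theorem}\label{thm:equal}
Let $0<\zeta\le\min\{q,1-q\}$ and $\zeta<1/2$.
\begin{enumerate}
\item[(i)] If $n\ge n^*$, then $V_n=\zeta/2$. An optimal policy applies $\phi_{r,\theta}$ to $n^*$ of the observations, with $Q_r(q)=1/2$ and $\theta=\sigma^2/(\zeta M_{n^*})$.
\item[(ii)] If $n<n^*$, there is a unique $r\in(0,n+1)$ for which
\[
\max_{u\in[q,1]}(u-q)\big(1-Q_r(u-\zeta)\big)=\max_{u\in[0,q]}(q-u)\,Q_r(u+\zeta).
\]
This common value equals $V_n$ and exceeds $\zeta/2$. The policy $\pi^{\phi_r}$ is optimal.
\end{enumerate}
\end{theorem}

The lower bound $\zeta/2$ is an elementary two-point bound. The content of the theorem is that this bound is attained with finitely many observations, together with the exact number required and the optimal regret below that number. The effective sample size that \citet{BMM} observed for ERM thus reflects a property of the data.

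For $q=0.9$ and $\zeta=0.1$, we have $\sigma^2/\zeta=0.9$. The sequence $M_n$ is non-decreasing, with $M_{14}=0.4+2(0.9)^{14}\approx0.858$ and $M_{15}=0.5+2(0.9)^{15}\approx0.912$. Hence $n^*=15$. In general, the central limit theorem gives $M_n\sim\sigma\sqrt{2n/\pi}$, so $n^*\sim\pi q(1-q)/(2\zeta^2)$ as $\zeta\to0$.

\section{On the Optimality of Monotone Policies}\label{sec:monotone}

The optimal policies of Section~\ref{sec:equal} are monotone. We now examine how far this extends to unequal dissimilarities.

\subsection{Monotone Policies Are Not Always Optimal}

\begin{theorem}\label{thm:nonmono}
For $q=1/2$, there is a configuration $\bm d$ with at most three distinct values such that
\[
\inf_{\pi\text{ monotone}}\reg(\pi\mid\bm d)>V(\bm d).
\]
\end{theorem}

With two dissimilarity levels, the adversary may need to randomize among more than two target distributions. A further group of observations can then help to tell these targets apart, even when it carries no usable signal about whether demand is high or low. A monotone policy cannot exploit this. The proof establishes existence and does not quantify the gap.

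The theorem also explains why Lemma~\ref{lem:average} is needed. The values of a non-monotone rule along the thresholds need not form a CDF, so they cannot in general be implemented by randomizing over order statistics.

\subsection{A Sharp Formula for Every Configuration}\label{sec:sharp}

Define
\[
\omega(h)=\Big(\sum\nolimits_i(h-d_i)_+^2\Big)^{1/2},
\qquad
G(\bm d)=\max_{h>0}\ h\,\Phi\big(-\omega(h)/\sigma\big).
\]
Since $\omega$ is convex, the objective is strictly log-concave. Let $h_*$ be its maximizer, and set $t=\omega(h_*)/\sigma$ and $m=\Phi(-t)/\Phi'(t)$.

If $t>0$, use the triangular weights $w_i=(h_*-d_i)_+/\omega(h_*)$. If $t=0$, divide a total weight of $\sigma m/h_*$ equally among the observations with the smallest $d_i$. In both cases $\|\bm w\|\le1$, as shown in the appendix. Cap the weights at $\bar w_i=\min\{w_i,\sqrt{h_*}\}$ and, for a standard normal $Z$, let
\[
\phi^{\mathrm{tri}}(\bm b)=\Prob\Big(\sum\nolimits_i\bar w_i(b_i-q)+\sigma\sqrt{1-\|\bar{\bm w}\|^2}\,Z\ge0\Big).
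\]
The associated policy $\pi^{\mathrm{tri}}$ is monotone. It is weighted ERM with a triangular kernel whenever $t>0$ and the cap is inactive.

\begin{theorem}\label{thm:sharp}
There is a constant $C_q$, depending only on $q$, such that for every $n\ge1$ and every $\bm d\in\mathbb R_+^n$,
\[
G(\bm d)-C_qG(\bm d)^{3/2}\le V(\bm d)\le\reg(\pi^{\mathrm{tri}}\mid\bm d)\le G(\bm d)+C_qG(\bm d)^{3/2}.
\]
\end{theorem}

No regularity of the configuration is assumed. The theorem applies in particular to linear drift, for which \citet{BMM} compare several weighting schemes numerically.

\begin{corollary}\label{cor:drift}
Let $d_i=i\Delta$ with $0<\Delta\le1$ and $n\ge2\Delta^{-2/3}$. Then
\[
V(\bm d)=c_\star\big(q(1-q)\Delta\big)^{1/3}+O(\sqrt\Delta),
\qquad
c_\star=3^{1/3}\max_{s>0}s^{2/3}\Phi(-s)\approx0.282,
\]
where the implied constant depends only on $q$. Weighted ERM with a triangular kernel attains this expansion.
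\end{corollary}

\section{Conclusion}

The contextual newsvendor has the same minimax value as a game on $n$ bits, and averaging over thresholds turns any solution of that game into an optimal policy. Equally relevant observations lose all worst-case value beyond an explicit sample size. With unequal relevance, exact optimality can require a non-monotone policy, although a capped and smoothed triangular kernel is always optimal to first order. We do not know whether the exact optimum can be computed in polynomial time when all dissimilarities differ. Our argument also does not cover Wasserstein constraints, which couple the thresholds.

\appendix

\section{Proofs of Results in Section~\ref{sec:main}}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:average}}]
By \eqref{eq:regret}, the right side minus the left side is $\int_0^1(g(z)-\one\{z<a\})(F(z)-q)\,dz$. The first factor integrates to zero, so we may replace $q$ by $F(a)$. Both factors are then nonpositive for $z<a$ and nonnegative for $z\ge a$.
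\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
\emph{Step 1: Upper bound.}
Fix distributions satisfying \eqref{eq:local}. For each realization of $\bm Y$, apply Lemma~\ref{lem:average} to $F_0$ and the integrand $g$ in Definition~\ref{def:policy}. The bits $\one\{Y_i\le z\}$ are independent with means $F_i(z)$, so $\E g(z)=1-P_\phi(F_1(z),\dots,F_n(z))$. Fubini's theorem gives
\[
\E\big[R(\pi^\phi(\bm Y),F_0)\big]\le\int_0^1\Psi_\phi\big(F_0(z),F_1(z),\dots,F_n(z)\big)\,dz\le\max_{\U(\bm d)}\Psi_\phi .
\]

\emph{Step 2: Lower bound.}
For any policy $\pi$, define the rule $\phi_\pi(\bm b)=1-\E[\pi(1-b_1,\dots,1-b_n)]$, where the expectation is over the policy's randomization. Given $(u,\bm v)\in\U(\bm d)$, let $F_0$ and $F_i$ be supported on $\{0,1\}$, with masses $u$ and $v_i$ at $0$. These distributions satisfy \eqref{eq:local}, and $R(a,F_0)=a(u-q)+(q-u)_+$ is affine in $a$. The expected regret of $\pi$ is therefore $\Psi_{\phi_\pi}(u,\bm v)$, and
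\begin{equation}\label{eq:lower}
\reg(\pi\mid\bm d)\ge\max_{\U(\bm d)}\Psi_{\phi_\pi}.
\end{equation}
For $\pi=\pi^\phi$ we have $\phi_\pi=\phi$, which gives the first claim. The two steps together give \eqref{eq:game}. The extrema are attained by continuity and compactness.
\end{proof}

From now on, the \emph{regret of a rule} $\phi$ means $\max_{\U(\bm d)}\Psi_\phi$. A rule is \emph{monotone} if it is non-decreasing in each bit.

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:lp}}]
The regret of a rule is convex in $\phi$ and invariant under permutations within groups of equal dissimilarity. We may thus assume that $\phi$ depends only on the number of ones in each group. This leaves $J$ variables, plus one epigraph variable.

For fixed $u$, the function $\Psi_\phi$ is affine in each $v_i$. It is therefore maximized with each $v_i\in\{(u-d_i)_+,\min\{u+d_i,1\}\}$. Only the number of upper endpoints in each group matters, which gives $J$ constraints. Each constraint is $(n+1)$-Lipschitz in $u$, because $P_\phi$ is $1$-Lipschitz in each coordinate. The grid program has value at most $V(\bm d)$, and its solution violates any omitted constraint by at most $(n+1)\epsilon$.
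\end{proof}

\section{Proofs of Results in Section~\ref{sec:equal}}

\begin{lemma}\label{lem:Q}
\textup{(a)} For $0<r<n+1$, both $Q_r$ and $1-Q_r$ are log-concave on $[0,1]$.

\textup{(b)} Let $\phi$ be a rule and $p(v)=P_\phi(v,\dots,v)$. If $p(q)=1/2$, then $p'(q)\le M_n/(2\sigma^2)$. Equality holds when $\phi$ is of the form $\phi_r$.
\end{lemma}

\begin{proof}
(a) Write $r=j+\lambda$ with $j=\lfloor r\rfloor$. For $1\le j\le n-1$, the function $Q_r$ is a CDF on $[0,1]$ with density $v^{j-1}(1-v)^{n-j-1}(c_1(1-v)+c_2v)$, where $c_1,c_2\ge0$. This density is log-concave, and a log-concave density has a log-concave CDF and survival function \citep{BB}. For $j=0$, the function $1-Q_r=\lambda(1-v)^n$ is log-concave and $Q_r$ is concave. For $j=n$, the function $Q_r=(1-\lambda)v^n$ is log-concave and $1-Q_r$ is concave.

(b) Let the $B_i$ be independent Bernoulli$(q)$ variables and $S=\sum_iB_i$. Since $\E\phi(\bm B)=1/2$, every $c$ satisfies
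\[
\sigma^2p'(q)=\E[(S-nq)\phi(\bm B)]=\E\big[(S-c)(\phi(\bm B)-\tfrac12)\big]\le\tfrac12\E|S-c|.
\]
For $\phi=\phi_r$ and $c=\lfloor r\rfloor$, the last inequality is an equality.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:equal}}]
The rule $\phi_{r,\theta}$ is monotone. When all bits have mean $v$, its expectation is $Q_{r,\theta}(v)=Q_r(q+\theta(v-q))$. Its regret is therefore the larger of
\[
R^+(r,\theta)=\max_{u\in[q,1]}(u-q)\big(1-Q_{r,\theta}(u-\zeta)\big),
\qquad
R^-(r,\theta)=\max_{u\in[0,q]}(q-u)\,Q_{r,\theta}(u+\zeta).
\]
The arguments $u\mp\zeta$ lie in $[0,1]$ because $\zeta\le\min\{q,1-q\}$. By Lemma~\ref{lem:Q}(a), $Q_{r,\theta}$ and $1-Q_{r,\theta}$ are log-concave.

\emph{Step 1: The floor, and when it can be reached.}
Take any rule, with $p$ as in Lemma~\ref{lem:Q}(b). The points $u=q\pm\zeta$, $v_i=q$ give regrets $\zeta(1-p(q))$ and $\zeta p(q)$. Hence $V_n\ge\zeta/2$, and a rule with regret $\zeta/2$ has $p(q)=1/2$.

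Since $\zeta<1/2$, either $q+\zeta<1$ or $q-\zeta>0$. For small $x>0$, such a rule satisfies $(\zeta+x)(1-p(q+x))\le\zeta/2$ in the first case and $(\zeta+x)p(q-x)\le\zeta/2$ in the second. Differentiating at $x=0$ gives $p'(q)\ge1/(2\zeta)$ in either case. Lemma~\ref{lem:Q}(b) then gives $M_n\ge\sigma^2/\zeta$. Thus $V_n>\zeta/2$ for $n<n^*$.

\emph{Step 2: Proof of (i).}
With the stated parameters, $\theta\le1$, $Q_{r,\theta}(q)=1/2$ and $Q_{r,\theta}'(q)=1/(2\zeta)$. A concave function lies below its tangent, so log-concavity gives
\[
1-Q_{r,\theta}(v)\le\tfrac12e^{-(v-q)/\zeta},\qquad Q_{r,\theta}(v)\le\tfrac12e^{(v-q)/\zeta}.
\]
At any point of $\U(\bm d)$ with $|u-q|=h$, it follows that
\begin{equation}\label{eq:tangent}
\Psi_{\phi_{r,\theta}}(u,\bm v)\le\tfrac h2\,e^{1-h/\zeta}\le\tfrac\zeta2 .
\end{equation}
The second inequality is strict unless $h=\zeta$.

\emph{Step 3: Proof of (ii).}
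For $v\in(0,1)$, the value $Q_r(v)$ decreases strictly from $1$ to $0$ as $r$ runs over $[0,n+1]$. So $R^+(\cdot,\theta)$ increases strictly from $0$, and $R^-(\cdot,\theta)$ decreases strictly to $0$. They agree at a unique $r(\theta)\in(0,n+1)$. At this value, the two maximizers $u^+(\theta)>q>u^-(\theta)$ are unique by strict log-concavity. Uniqueness, joint continuity and compactness show that $r$, $u^+$ and $u^-$ are continuous in $\theta\in[0,1]$.

We claim that $u^+(1)-u^-(1)>2\zeta$. At $\theta=0$ the rule is constant, so $u^+(0)-u^-(0)=1>2\zeta$. If the claim fails, then $u^+(\theta)-u^-(\theta)=2\zeta$ for some $\theta$. Both maxima then evaluate $Q_{r(\theta),\theta}$ at the same point; call its value there $P$. With $\alpha=u^+(\theta)-q$ and $\beta=q-u^-(\theta)$, the regret of the rule is
\[
\alpha(1-P)=\beta P=\frac{\alpha\beta}{\alpha+\beta}\le\frac{\alpha+\beta}4=\frac\zeta2 .
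\]
This contradicts Step 1 and proves the claim.

Now let $r=r(1)$, $v^+=u^+(1)-\zeta$ and $v^-=u^-(1)+\zeta$. By the claim, $v^+>v^-$, so the likelihood ratio of the two Bernoulli samples increases with $\sum_ib_i$. Consider any rule. If $p(v^-)\ge Q_r(v^-)$, its regret is at least $R^-(r,1)$. Otherwise the Neyman--Pearson lemma gives $p(v^+)\le Q_r(v^+)$, and its regret is at least $R^+(r,1)$. These two values are equal, so $\phi_r$ is optimal.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:monotone}}

\subsection{Proof of Theorem~\ref{thm:nonmono}}

For a probability measure $\nu$ on $\U(\bm d)$, called a prior, define the Bayes risk $\mathcal B(\nu)=\min_\phi\int\Psi_\phi\,d\nu$. The minimum can be taken over the finitely many $\{0,1\}$-valued rules, so $\mathcal B$ is concave and weakly continuous. By the minimax theorem, $\max_\nu\mathcal B(\nu)=V(\bm d)$. We call a maximizer \emph{least favorable}. If $\nu$ is least favorable and $\phi$ is optimal, then $\phi$ attains $\mathcal B(\nu)$, and $\nu$ is concentrated on the maximizers of $\Psi_\phi$.

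We also use the following fact.
\begin{itemize}
\item[(S)] Let $\phi$ be a monotone rule that depends on bit $j$, and let $\bm v$ lie in the open cube. If $\bm v'\ge\bm v$ and $v'_j>v_j$, then $P_\phi(\bm v')>P_\phi(\bm v)$. The same holds with all three inequalities reversed.
\end{itemize}
Indeed, $P_\phi$ is non-decreasing, and its $j$th partial derivative is positive in the open cube.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:nonmono}}]
If $\pi$ is a monotone policy, then $\phi_\pi$ is a monotone rule. Monotone rules form a compact set. By \eqref{eq:lower}, it suffices to find a configuration with no monotone optimal rule. Suppose, for a contradiction, that every configuration with at most three distinct values has one.

\emph{Step 1: A base configuration.}
Let $\bm d$ consist of one \emph{near} observation with $d_1=0.01$ and $N=10^6$ \emph{far} observations with $d_i=0.05$. Write $V=V(\bm d)$. The points $u=1/2\pm0.01$, $v_i=1/2$ show that $V>0$.

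We next show that $V<0.025$. Since $M_N\ge5$, Theorem~\ref{thm:equal}(i) applies to the far bits. By \eqref{eq:tangent}, it gives a rule with $\Psi\le\frac h2e^{1-20h}$, where $h=|u-1/2|$. This bound is below $0.025$ except at $h=0.05$, where it equals $0.025$. The rule $\phi(\bm b)=b_1$ has $\Psi\le h(0.51-h)$, which equals $0.023$ at $h=0.05$. By compactness, a mixture with a small positive weight on the second rule has regret below $0.025$.

Let $\phi^*$ be a monotone optimal rule. By averaging over the symmetries of the game, we may assume that it depends on the far bits only through their sum $S$, and that
\begin{equation}\label{eq:flip}
\phi^*(0,S)=1-\phi^*(1,N-S),
\end{equation}
where the first argument is the near bit. A rule that ignores the near bit has regret at least $0.025$ by Theorem~\ref{thm:equal}. A rule that ignores the far bits has regret at least $1/16$, as the points $u=v_1\in\{1/4,3/4\}$ show. Hence $\phi^*$ depends on every bit.

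Let $\mathcal A$ be the compact set of maximizers of $\Psi_{\phi^*}$. By (S), every point of $\mathcal A$ satisfies
\begin{equation}\label{eq:active}
|u-\tfrac12|\ge V,\qquad v_i=u-d_i\sgn(u-\tfrac12)\in(0,1)\quad\text{for all }i.
\end{equation}

\emph{Step 2: No least favorable prior uses at most one value of $u$ on each side of $1/2$.}
Suppose that one does. Since $V>0$, it puts positive mass on some $u^+>1/2$ and some $u^-<1/2$. By \eqref{eq:active}, it has exactly two atoms. The rule $\phi^*$ attains its Bayes risk, so $\phi^*$ is a likelihood-ratio test. It equals $1$ where $\beta_1b_1+\beta_2S>\gamma$ and $0$ where $\beta_1b_1+\beta_2S<\gamma$, for some $\gamma$. Here $\beta_1$ has the sign of $u^+-u^--0.02$, and $\beta_2$ has the sign of $u^+-u^--0.1$.

If $\beta_2<0$, then $\phi^*$ is both non-increasing and non-decreasing in $S$. If $\beta_2=0$, then $\beta_1>0$, so $\phi^*(1,\cdot)\equiv1$ or $\phi^*(0,\cdot)\equiv0$, and \eqref{eq:flip} gives both. In either case $\phi^*$ ignores the far bits, contrary to Step 1.

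If $\beta_2>0$, there is a real $k$ with $\phi^*(1,S)=0$ for $S<k$ and $\phi^*(1,S)=1$ for $S>k$. When the far bits have mean $v$, Chebyshev's inequality gives $\Prob(S/N\ge v+0.0025)\le0.04$. There are two cases.
\begin{itemize}
\item Suppose $k\ge0.4875N$. By monotonicity, $\phi^*=0$ whenever $S<0.4875N$. At $u=0.53$, with far means $0.48$, the regret is at least $0.03\times0.96>0.025$.
\item Suppose $k<0.4875N$. By \eqref{eq:flip}, $\phi^*(0,S)=0$ whenever $S\le0.5125N$. At $u=0.56$, with near mean $0.55$ and far means $0.51$, the regret is at least $0.06\times0.45\times0.96>0.025$.
\end{itemize}
Both contradict $V<0.025$.

\emph{Step 3: Adding a third group.}
Add $L$ observations with dissimilarity $\delta\in[0,1/2]$, and denote the means of their bits by $\bm v'$. Let $V_L(\delta)\le V$ be the new minimax regret. It is continuous in $\delta$, because $\Psi_\phi$ is $1$-Lipschitz in each $v'_j$. Also $V_L(1/2)=V$, since $v'_j=1/2$ is then admissible for every $u$. Let $\delta_L$ be the smallest $\delta$ with $V_L(\delta)=V$.

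Let $\nu_L$ be least favorable at $\delta_L$. By concavity, we may take it to be exchangeable in the new coordinates. The rule $\phi^*$ remains optimal at $\delta_L$, so $(u,\bm v)\in\mathcal A$ almost surely. Put $\kappa_\delta(u)=u-\delta\sgn(u-1/2)$. We claim that
\begin{equation}\label{eq:rigid}
v'_1=\dots=v'_L=\kappa_{\delta_L}(u)\qquad\nu_L\text{-almost surely}.
\end{equation}

This is immediate if $\delta_L=0$. Suppose that $\delta_L>0$ and that \eqref{eq:rigid} fails. By exchangeability, each $v'_j$ then differs from $\kappa_{\delta_L}(u)$ with positive probability. For a prior $\nu$, a vector $\bm b$ of base bits, and an increasing set $U\subseteq\{0,1\}^L$, define
\[
A_\nu(\bm b,U)=\int(u-\tfrac12)\,\Prob_{\bm v}(\bm b)\,\Prob_{\bm v'}(U)\,d\nu ,
\]
where $\Prob_{\bm v}$ and $\Prob_{\bm v'}$ are the product Bernoulli laws. Let $\nu^\delta$ be obtained from $\nu_L$ by replacing every $v'_j$ with $\kappa_\delta(u)$. It is a prior for the configuration with dissimilarity $\delta$.

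Under $\nu_L$, we have $v'_j\ge\kappa_{\delta_L}(u)$ when $u>1/2$, and the reverse when $u<1/2$. Moreover, $\kappa_{\delta_L}(u)\in(0,1)$, and $\Prob_{\bm v}(\bm b)>0$ by \eqref{eq:active}. Applying (S) to the indicator of $U$ gives
\[
A_{\nu^{\delta_L}}(\bm b,U)<A_{\nu_L}(\bm b,U)
\]
whenever $U$ is neither empty nor the whole cube. There are finitely many such inequalities, so they all persist when $\nu^{\delta_L}$ is replaced by $\nu^\delta$ for some $\delta<\delta_L$. For the two trivial sets $U$, the two sides are equal for every $\delta$.

For a monotone rule $\phi$, each function $\phi(\bm b,\cdot)$ is a convex combination of indicators of increasing sets. By the definition of $\Psi_\phi$, it follows that
\[
\int\Psi_\phi\,d\nu^\delta\ge\int\Psi_\phi\,d\nu_L\ge V>V_L(\delta).
\]
So no monotone rule is optimal at $\delta$, contrary to our assumption. This proves \eqref{eq:rigid}.

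\emph{Step 4: Passing to the limit.}
Under $\nu_L$, condition on the $L$ new bits. Each posterior law of $(u,\bm v)$ is a prior for the base configuration, so its Bayes risk is at most $V$. The base bits and the new bits are independent given the parameters. Hence these Bayes risks average to $\mathcal B(\nu_L)=V$, and every posterior that occurs with positive probability is least favorable.

By \eqref{eq:rigid}, the average of the new bits estimates $\kappa_{\delta_L}(u)$ with mean squared error at most $1/(4L)$. Some outcome of positive probability therefore has an average $c_L\in[0,1]$ and a posterior $\mu_L$ on $\mathcal A$ with
\[
\int\big(\kappa_{\delta_L}(u)-c_L\big)^2d\mu_L\le\frac1{4L}.
\]
Along a subsequence, $\delta_L\to\delta_\infty$, $c_L\to c$, and $\mu_L$ converges weakly to some $\mu$. By continuity of $\mathcal B$, the prior $\mu$ is least favorable. By \eqref{eq:active}, the function $\sgn(u-1/2)$ is continuous on $\mathcal A$, so $\kappa_{\delta_\infty}(u)=c$ holds $\mu$-almost surely. Thus $u=c+\delta_\infty$ when $u>1/2$, and $u=c-\delta_\infty$ when $u<1/2$. This contradicts Step 2.
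\end{proof}

\subsection{Proofs of Theorem~\ref{thm:sharp} and Corollary~\ref{cor:drift}}

We use the non-uniform Berry--Esseen inequality of \citet{Bikelis}. If $\xi_1,\dots,\xi_k$ are independent and centered, with total variance $\tau^2>0$, then for all real $x$
\begin{equation}\label{eq:BE}
\Big|\Prob\Big(\sum\nolimits_i\xi_i\le\tau x\Big)-\Phi(x)\Big|\le\frac{C_0\sum_i\E|\xi_i|^3}{\tau^3(1+|x|)^3},
\end{equation}
where $C_0$ is an absolute constant. A Gaussian summand may be omitted from the numerator, as one sees by splitting it into many independent pieces. Below, $c$, $C$ and all implied constants are positive and depend only on $q$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sharp}}]
Write $G=G(\bm d)=h_*\Phi(-t)$.

\emph{Step 1: The weights.}
The optimality condition for $h_*$ says that $s=\sigma m/h_*$ is a subgradient of $\omega$ at $h_*$. If $t>0$, then $\|\bm w\|=1$ and $\sum_iw_i=\omega'(h_*)=s$. If $t=0$, then $s>0$ forces $h_*=\min_id_i$. The subdifferential there is $[0,\sqrt k]$, where $k$ is the number of observations attaining the minimum, so $\|\bm w\|=s/\sqrt k\le1$. In both cases $w_i=0$ unless $d_i\le h_*$, and
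\begin{equation}\label{eq:line}
\sum\nolimits_iw_i(h-d_i)=\sigma\,\ell(h/h_*),\qquad\text{where }\ell(\rho)=t+m(\rho-1).
\end{equation}
The function $\rho\mapsto\rho\,\Phi(-\ell(\rho))$ is log-concave and stationary at $\rho=1$. Hence
\begin{equation}\label{eq:saddle}
\rho\,\Phi(-\ell(\rho))\le\Phi(-t)\qquad\text{for all }\rho>0.
\end{equation}

Convexity and $\omega(0)=0$ give $s\ge\omega(h_*)/h_*$, that is, $t\le m$. Mills' inequality $tm<1$ then gives $t<1$. Consequently $m$ lies between two positive absolute constants, and $\Phi(-1)h_*\le G\le h_*/2$. It suffices to prove the bounds with error $O(h_*^{3/2})$ when $h_*$ is below a constant depending on $q$. For larger $h_*$, the theorem holds once $C_qG^{3/2}\ge\max\{1,G\}$. In particular, we assume $h_*\le\sigma^2/2$.

\emph{Step 2: Upper bound.}
Let $u=q+h$ with $h>0$, and put $\rho=h/h_*$. The case $u<q$ is symmetric. Since the rule is monotone, the worst means are $v_i=q+h-d_i\in[0,1]$ for the bits with positive weight. The regret at this point is $h\,\Prob(T<0)$, where
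\[
T=\sum\nolimits_i\bar w_i(B_i-q)+\sigma\sqrt{1-\|\bar{\bm w}\|^2}\,Z .
\]
We have $0\le w_i-\bar w_i\le w_i^2/(4\sqrt{h_*})$. So \eqref{eq:line} gives, for small $h_*$,
\begin{equation}\label{eq:mean}
\E T\ge\mu_0:=\sigma\ell(\rho)-\rho\sqrt{h_*}/4\ge c\rho-C .
\end{equation}
The variance $\tau^2$ of $T$ satisfies $\tau^2\le1/4$ and $|\tau^2-\sigma^2|\le\max\{h,h_*\}$.

If $h>\sigma^2/2$, then $\E T\ge c/h_*$. Chebyshev's inequality bounds the regret by $O(h_*^2)$.

If $h\le\sigma^2/2$, then $\tau^2\ge\sigma^2/2$. Since $\sum_i\bar w_i^3\le\sqrt{h_*}$, inequalities \eqref{eq:BE} and \eqref{eq:mean} give
\[
\rho\,\Prob(T<0)\le\rho\,\Phi(-\mu_0/\tau)+O(\sqrt{h_*}).
\]
The numbers $\mu_0/\tau$ and $\ell(\rho)$ are both at least $c\rho-C$, and they differ by $O((1+\rho)^2\sqrt{h_*})$. By the mean value theorem and the Gaussian decay of $\Phi'$,
\[
\rho\,\Phi(-\mu_0/\tau)\le\rho\,\Phi(-\ell(\rho))+O(\sqrt{h_*}),
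\]
uniformly in $\rho$. Multiplying by $h_*$ and using \eqref{eq:saddle}, we bound the regret by $G+O(h_*^{3/2})$. Theorem~\ref{thm:main} transfers this bound to $\pi^{\mathrm{tri}}$.

\emph{Step 3: Lower bound.}
Let $e_i=(h_*-d_i)_+$. The two points $u=q\pm h_*$, $v_i=q\pm e_i$ lie in $\U(\bm d)$. Let $\Prob_\pm$ be the corresponding laws of the bits, and let $\Lambda=\log(d\Prob_+/d\Prob_-)$. Averaging the regret of any rule over the two points gives
\[
V(\bm d)\ge\frac{h_*}2\big[\Prob_+(\Lambda\le0)+\Prob_-(\Lambda>0)\big]=\frac{h_*}2\big[1-\mathrm{TV}(\Prob_+,\Prob_-)\big].
\]
The variable $\Lambda$ is a sum of independent terms, each of size $O(h_*)$. Expand each term in $e_i$ and use $\sum_ie_i^2=\sigma^2t^2$. Under $\Prob_\pm$, this shows that $\Lambda$ has mean $\pm2t^2(1+O(h_*))$ and variance $4t^2(1+O(h_*))$.

If $t\le\sqrt{h_*}$, Pinsker's inequality bounds the total variation distance by $O(\sqrt{h_*})$, and $h_*/2\ge G$. If $t>\sqrt{h_*}$, then \eqref{eq:BE} shows that each of the two error probabilities is $\Phi(-t)+O(h_*/t)=\Phi(-t)+O(\sqrt{h_*})$. In both cases, $V(\bm d)\ge G-O(h_*^{3/2})$.
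\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:drift}}]
For $h\le n\Delta$, comparing the sum with an integral gives
\begin{equation}\label{eq:drift}
\frac{(h-\Delta)_+^3}{3\Delta}\le\omega(h)^2\le\frac{h^3}{3\Delta},
\end{equation}
and the upper bound holds for all $h$. Since $n\Delta\ge2\Delta^{1/3}$, we get $\omega(n\Delta)^2\ge1/3>\sigma^2$. As $t<1$, it follows that $h_*<n\Delta$.

The substitution $s^2=h^3/(3\sigma^2\Delta)$ shows that
\[
\max_{h>0}\ h\,\Phi\Big(-\sqrt{h^3/(3\sigma^2\Delta)}\Big)=c_\star(\sigma^2\Delta)^{1/3}.
\]
By \eqref{eq:drift}, we obtain $0\le G(\bm d)-c_\star(\sigma^2\Delta)^{1/3}\le\Delta/2$. The expansion now follows from Theorem~\ref{thm:sharp}.

Finally, $h_*$ is of order $\Delta^{1/3}$, so \eqref{eq:drift} shows that $t$ is bounded away from zero for small $\Delta$. Then $w_i\le h_*/(\sigma t)\le\sqrt{h_*}$. The cap is inactive, and $\pi^{\mathrm{tri}}$ is weighted ERM with weights proportional to $(h_*-i\Delta)_+$.
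\end{proof}

\end{document}
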